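# Amortising the learning rate: robust conjugate posteriors that calibrate themselves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate neural score-matching Bayes gives a Gaussian, outlier-robust posterior in closed form, but its learning rate must be tuned on every dataset. We ask whether one robust conjugate update, fixed in advance, can have correct large-sample coverage at every parameter value. For natural exponential families, we show that this reduces to an eikonal equation for the score-matching weight. For a Gaussian mean, the best solution with a given support is a cosine window. Curvature of the sufficient statistic obstructs calibration, but grouping the observations removes the obstruction. Groups of at most $p$ observations suffice for every smooth $p$-parameter exponential family, and groups of random size suffice for every regular simulator, with efficiency arbitrarily close to one. Finally, we determine which exponential families admit a robust conjugate posterior that is a true Bayesian posterior. For a Gaussian mean, an optimal one is obtained by stopping a Brownian bridge, and its average is a weighted score-matching update.

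## 1 Introduction

The appeal of amortised simulation-based inference (SBI) is that the expensive work is done once, before any data are seen. Bharti et al. (2026) showed that this is compatible with provable robustness to outliers. Their conjugate method, NSM-Bayes-conj, fits an exponential-family surrogate to the simulator and updates a Gaussian prior with a weighted score-matching loss. The loss is quadratic in the parameter, so the posterior is Gaussian.

One step is not amortised. The spread of the posterior is set by a learning rate $\beta$, which is tuned by a bootstrap on each new dataset, and Bharti et al. report that this takes most of the inference time. The step cannot simply be dropped, since over-confidence is a recognised hazard in SBI (Hermans et al., 2022). It is also an incomplete remedy, because one scalar cannot in general correct the spread in every direction.

We therefore ask: *can a robust conjugate update be chosen once, so that its credible sets have the correct coverage at every parameter value?* We call such an update *self-calibrated*, and answer the question in three parts.

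- In Section 3, we characterise deterministic self-calibrated updates for natural exponential families. They are weighted score-matching updates whose weight solves a first-order differential equation. In one dimension, we identify the best solution.
- In Section 4, we show that curvature prevents NSM-Bayes-conj from being self-calibrated when the surrogate embeds the data in a parameter space of higher dimension. We then show that self-calibration is possible for every regular simulator if observations are processed in blocks, with an arbitrarily small loss of efficiency.
- In Section 5, we ask for calibration at every sample size. For exponential families and blocks of fixed length, we give a necessary and sufficient condition for a robust conjugate posterior to be exactly Bayesian.

## 2 Background

We observe independent and identically distributed data in $\mathbb R^d$ from a model $\{\mathbb P_\theta\}$, with $\theta\in\Theta\subseteq\mathbb R^p$. The prior density $\pi_0$ is Gaussian unless stated otherwise, and smooth means infinitely differentiable. We first recall the conjugate method (Section 2.1), then review work on calibration (Section 2.2).

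### 2.1 Conjugate Score-matching Bayes

The surrogates used by NSM-Bayes-conj are exponential families. Except in Section 4.3, we take the surrogate to be exact.

**Assumption A1.** $\Theta$ is open and non-empty, and $\mathbb P_\theta$ has Lebesgue density proportional to $\exp(\theta^\top T(x)+b(x))$. The maps $T$ and $b$ are smooth, and no non-zero linear combination of the components of $T$ is constant.

Consider the score-matching loss with weight matrix $W(x)$ (Barp et al., 2019), and put $M=2\beta WW^\top$. Up to a term free of $\theta$, the loss of one observation multiplied by $\beta$ is $\frac12\theta^\top A\theta-\theta^\top B$, where

$$A=\nabla T\,M\,\nabla T^\top,\qquad B_i=-\nabla T_i^\top M\nabla b-\nabla\cdot(M\nabla T_i). \tag{1}$$

The generalised posterior (Bissiri et al., 2016; Altamirano et al., 2023) is therefore

$$\pi_n(\theta)\propto\pi_0(\theta)\exp\Big(\sum_{j=1}^n\theta^\top B_j-\tfrac12\theta^\top A_j\theta\Big). \tag{2}$$

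Bharti et al. use a scalar weight $W=wI$, with $w$ an inverse multi-quadratic (IMQ) function. We also allow $W$ to be singular.

### 2.2 Calibration of Generalised Posteriors

Most existing methods estimate $\beta$ from the data (Syring and Martin, 2019; Lyddon et al., 2019; Onizuka, 2026; Tanaka, 2026). Others calibrate all directions at once, using a sandwich correction (Müller, 2013), a studentised loss (Frazier et al., 2023) or an empirical likelihood (Wang et al., 2026). These have the advantage of applying to misspecified models. However, they replace the sum in (2) by a quantity computed from the whole dataset. Frazier et al. remark that existing routes to calibration give up coherent updating.

Some additive losses need no learning rate. Quasi-likelihoods are an example (Agnoletto et al., 2025), but they are not in general robust or conjugate. Conditioning on a robust statistic gives a true posterior (Doksum and Lo, 1990; Lewis et al., 2021), but not a conjugate one. We know of no earlier update that is additive, conjugate, robust and calibrated throughout the parameter space.

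## 3 Methodology

We now define self-calibration (Section 3.1), turn it into an equation for the weight (Section 3.2), and select a solution (Section 3.3).

### 3.1 Self-calibrated Updates

An *update* is a rule, possibly randomised, that maps a block of observations to a pair $(A,B)$. Here $A$ is a symmetric positive semi-definite matrix and $B\in\mathbb R^p$. Applying the rule independently to $n$ disjoint blocks gives the posterior (2). This covers every additive loss that is convex and quadratic in $\theta$.

An update is *bounded* if $(A,B)$ stays in a fixed compact set, whatever the input. Bounded updates are outlier-robust in the sense of Theorem 3 of Bharti et al. Indeed, an outlier changes only one pair, and the Kullback–Leibler divergence between the two posteriors is a continuous function of that pair.

Write

$$\psi_\theta=B-A\theta,\qquad H(\theta)=\mathbb E_\theta[A],\qquad J(\theta)=\mathbb E_\theta[\psi_\theta\psi_\theta^\top].$$

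We call an update *informative* if $H(\theta)\succ0$ on $\Theta$, and *consistent* if $\mathbb E_\theta\psi_\theta=0$ on $\Theta$. It is *self-calibrated* if it is consistent and

$$J(\theta)=H(\theta)\quad\text{for all }\theta\in\Theta. \tag{3}$$

These are the first two Bartlett identities; Lindsay (1982) calls such estimating functions information-unbiased.

To interpret (3), take a bounded, informative and consistent update. By the central limit theorem, the posterior mean is asymptotically normal about $\theta$ with covariance $H^{-1}JH^{-1}/n$. The posterior covariance is asymptotically $H^{-1}/n$. Hence (3) holds if and only if the credible intervals for all linear functions of $\theta$ have nominal limiting coverage at every parameter value.

### 3.2 The Calibration Equation

We begin with $T(x)=x$. A change of variables reduces any diffeomorphism $T$ of $\mathbb R^p$ to this case.

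**Theorem 1.** *Suppose A1 holds with $T(x)=x$. Let $(A,B)$ be a deterministic single-observation update of at most polynomial growth, with $A$ either locally Lipschitz or of the form $a(x)I$.*

1. *The update is consistent if and only if it agrees almost everywhere with the score-matching update (1) for some locally Lipschitz $M$. In that case $M=A$.*
2. *It is self-calibrated if and only if, in addition, for every $\lambda\in\mathbb R^p$ the vector field $u=M\lambda$ satisfies*

$$\operatorname{Tr}\big((\nabla u)^2\big)-u^\top\nabla^2b\,u=\lambda^\top u\quad\text{almost everywhere}. \tag{4}$$

The proof is in Appendix A.2. The first part says that, in this class, weighted score matching is the only consistent route to conjugacy. The second replaces a condition on all $\theta$ by a local equation that involves neither $\theta$ nor the normalising constant.

When $p=1$, we may fix $\beta=\frac12$, so that $A=w^2$. Then (4) becomes the eikonal equation

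$$4(w')^2-b''w^2=1\quad\text{almost everywhere on }\{w>0\}. \tag{5}$$

### 3.3 Weight Selection

Equation (5) has many solutions. Once the user has decided which observations to ignore, however, one solution is best for all parameter values simultaneously.

**Proposition 1.** *Suppose A1 holds with $p=d=1$ and $T(x)=x$, and fix a bounded open interval. Among the bounded, deterministic, self-calibrated single-observation updates that vanish outside the interval, one has a pointwise largest $A$. This $A$ is positive on the interval, and so minimises the asymptotic variance $1/H(\theta)$ at every $\theta$.*

**Corollary 1.** *Let $\mathbb P_\theta=\mathcal N(\theta,I_p)$. For $\nu\in\mathbb R$ and $c\ge0$, define the cosine window*

$$w_{\cos}(x)=\begin{cases}1,&|x-\nu|\le c,\\ \cos\big((|x-\nu|-c)/2\big),&c<|x-\nu|<c+\pi,\\ 0,&\text{otherwise}.\end{cases}$$

1. *For $p=1$, the weight $w_{\cos}$ with $\beta=\frac12$ gives the update of Proposition 1 for the interval $|x-\nu|<c+\pi$.*
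2. *For any $p$, the weight $W=\operatorname{diag}(w_{\cos}(x_1),\dots,w_{\cos}(x_p))$ with $\beta=\frac12$ gives a bounded, informative and self-calibrated update.*
3. *No IMQ weight is self-calibrated, for any $\beta>0$. For $p\ge2$, the only informative self-calibrated update in Theorem 1 with $A=a(x)I$ is the ordinary Bayes update $(I,x)$.*

Both results are proved in Appendix A.3. For $c=1$, the cosine window ignores everything more than about $4.14$ standard deviations from $\nu$, and has efficiency $H(\nu)\approx0.967$. Outliers beyond that distance contribute the pair $(0,0)$. Its limiting coverage therefore remains nominal under any fixed proportion of such outliers.

## 4 Existence of Self-calibrated Updates

All three experiments of Bharti et al. have $d<p$, so Theorem 1 does not cover them. We first show that this regime has a geometric obstruction (Theorem 2). We then remove it for exponential families (Theorem 3) and for general simulators (Theorem 4). For a block of fixed length $r$, we write $S=\sum_{i=1}^rT(x_i)$.

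### 4.1 Lack of Calibration under Curvature

**Theorem 2.** *Consider an exponential family with any base measure and $\Theta$ open and non-empty, and a bounded, possibly randomised, update on blocks of fixed length. Let $g$ be a smooth function on an open set $O\subseteq\mathbb R^p$ that vanishes at every value of $S$ in $O$. Then, almost surely on $\{S\in O\}$:*

1. *if the update is consistent, $A\nabla g(S)=0$;*
2. *if it is self-calibrated, also $A\,\nabla^2g(S)\,A=0$.*

Thus the range of $A$ must be tangent to the set of values of $S$, and the second fundamental form of that set must vanish on it.

**Corollary 2.** *The following hold for bounded updates. The first three concern single observations under A1.*

1. *If $d<p$ and $T$ is an embedding, no update (1) with $M\succ0$ everywhere is self-calibrated.*
2. *If $d=1$ and $T$ is an embedded curve whose curvature is non-zero almost everywhere, every self-calibrated update has $A=0$.*
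3. *For the univariate Gaussian with unknown mean and variance, in its natural parameters, every informative consistent update has credible intervals whose limiting coverage comes arbitrarily close to zero as $\theta$ varies.*
4. *If the values of $S$ are isolated, as in Bernoulli and Poisson models, every consistent update on blocks of fixed length has $A=0$.*

The proofs are in Appendix A.4. In the setting of the first part, no fixed learning rate calibrates NSM-Bayes-conj. The third part shows that the failure can be severe, whichever quadratic loss is used.

### 4.2 Calibration for Exponential Families

The values of $S$ fill an open set once the block is long enough, and the obstruction then disappears.

**Theorem 3.** *Suppose A1 holds. For some $r\le p$, there is a compactly supported matrix weight on blocks of length $r$ whose score-matching update is bounded, informative and self-calibrated.*

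See Appendix A.5 for the proof. The update is deterministic. It is built by solving (5) along curves, so it does not require the normalising constant. With Corollary 2, this shows that the smallest block length for the Gaussian with unknown mean and variance is exactly two.

### 4.3 Calibration for General Simulators

Most simulators are not exponential families, so we now drop A1 and assume only regularity.

**Assumption A2.** $\Theta$ is compact, and $\theta\mapsto\mathbb P_\theta$ is injective on $\Theta$. On a neighbourhood of $\Theta$:

- the laws have positive densities $p(x|\theta)$ with respect to a common measure;
- for every Borel set $C$, the probability $\mathbb P_\theta(C)$ is smooth in $\theta$, with gradient $\mathbb E_\theta[1_C\nabla_\theta\log p(x|\theta)]$;
- the Fisher information $\mathcal I(\theta)$ is finite, continuous and positive definite.

**Theorem 4.** *Suppose A2 holds, and let $\delta\in(0,1)$. There is a random block length $L$, independent of the data and with finite mean, and a bounded self-calibrated update on blocks of length $L$, such that*

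$$H(\theta)\succeq(1-\delta)\,\mathbb E[L]\,\mathcal I(\theta)\quad\text{for all }\theta\in\Theta.$$

The proof is in Appendix A.6. Conjugacy, robustness and calibration are therefore compatible with nearly full Fisher efficiency for every regular simulator, including discrete and multimodal ones. By Corollary 2(4), $L$ cannot in general be bounded.

The proof removes errors of order one from both Bartlett identities with a Poisson product estimator (Beskos et al., 2006). Using a random sample size to remove bias is a familiar idea (Blanchet and Glynn, 2015). Here the corrections must also be uniformly bounded, to preserve robustness.

## 5 Exactly Bayesian Updates

Self-calibration is a large-sample property. We call an update *exact* if there is a measure $m$ such that the law of $(A,B)$ under each $\mathbb P_\theta$ is

$$\exp\big(\theta^\top B-\tfrac12\theta^\top A\theta\big)\,m(dA,dB).$$

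For any prior on $\Theta$, (2) is then the conditional law of $\theta$ given the pairs $(A_j,B_j)$. Its credible sets have exactly their nominal prior-averaged coverage at every $n$. Differentiating the total mass twice shows that a bounded exact update on an open $\Theta$ is self-calibrated.

Let $\mathbb P_\theta=\mathcal N(\theta,I_p)$, and fix $c>0$. Given an observation $x$, draw a Brownian bridge $Z$ with $Z_0=0$ and $Z_1=x$. The *stopped-bridge update* is

$$\tau=\min\big\{1,\inf\{t:\|Z_t\|=c\}\big\},\qquad A=\tau I,\qquad B=Z_\tau.$$

An outlier reaches the boundary quickly, and so contributes little precision.

**Theorem 5.** *Let $\mathbb P_\theta=\mathcal N(\theta,I_p)$ and $\Theta=\mathbb R^p$.*

1. *The stopped-bridge update is bounded, informative and exact.*
2. *Let $(aI,B)$ be any exact single-observation update with $\|B\|\le c$. There is a Markov kernel, free of $\theta$, that turns $(\tau,Z_\tau)$ into a pair with the law of $(a,B)$ under every $\theta$, and with $a\le\tau$ almost surely.*
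3. *The conditional mean of the stopped-bridge update given $x$ is the score-matching update with $\beta=\frac12$ and $w(x)^2=\mathbb E[\tau|x]$. For every $\theta$ and $\alpha\in(0,1)$, the posterior of this deterministic update satisfies*

$$\mathbb P_\theta\big(\pi_n(\theta)>\alpha\pi_0(\theta)\text{ for all }n\big)\ge1-\alpha.$$

The second part makes the stopped bridge optimal in its class for every decision problem, in the sense of Blackwell (1953). The third gives the score-matching weight a probabilistic meaning: its square is the expected time for which the observation is watched.

Revealing part of an observation through added noise resembles data fission (Leiner et al., 2025), except that here the observation itself determines how much is revealed. The bound in the third part uses the prior-posterior ratio of Waudby-Smith and Ramdas (2020).

Our last result determines how far exactness extends.

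**Theorem 6.** *Suppose A1 holds, and fix the block length and $\theta_0\in\Theta$. A bounded exact update with $A\ne0$ with positive probability exists if and only if the law of $S$ under $\theta_0$ has a convolution factor $\mathcal N(0,\Sigma)$ with $\Sigma\neq0$.*

Theorems 5 and 6 are proved in Appendix A.7. For constant $A$, the necessity is the classical convolution criterion for comparing exponential families (see Torgersen, 1991). The theorem shows that allowing a random $A$ does not enlarge this class of families, and that demanding robustness does not shrink it. In particular, surrogates with a bounded statistic $T$ admit self-calibrated updates on fixed blocks, but no informative exact ones.

## 6 Conclusion

The learning rate of a robust conjugate posterior can be amortised. For a Gaussian mean, it is enough to replace the IMQ weight by a cosine window. Smooth exponential families may require blocks of observations, and general simulators may require blocks of random length. Each of these relaxations is necessary for some model.

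Our coverage statements assume that the uncontaminated data follow the model, and outliers with positive weight can still cause bias. Theorems 3 and 4 are existence results, and we have not tested them numerically. The update of Theorem 3 may be inefficient. That of Theorem 4 uses exact cell probabilities, which in practice would be estimated from simulations. We also leave open the smallest block length for a general exponential family.

## References

Agnoletto, D., Rigon, T., and Dunson, D. B. (2025). Bayesian inference for generalized linear models via quasi-posteriors. *Biometrika*.

Altamirano, M., Briol, F.-X., and Knoblauch, J. (2023). Robust and scalable Bayesian online changepoint detection. *ICML*.

Barp, A., Briol, F.-X., Duncan, A., Girolami, M., and Mackey, L. (2019). Minimum Stein discrepancy estimators. *NeurIPS*.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.

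Bharti, A., Dellaporta, C., Hikida, Y., and Briol, F.-X. (2026). Amortised and provably-robust simulation-based inference. arXiv:2602.11325.

Bissiri, P. G., Holmes, C. C., and Walker, S. G. (2016). A general framework for updating belief distributions. *JRSS B*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.

Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Doksum, K. A. and Lo, A. Y. (1990). Consistent and robust Bayes procedures for location based on partial information. *Annals of Statistics*.

Frazier, D. T., Drovandi, C., and Kohn, R. (2023). Calibrated generalized Bayesian inference. arXiv:2311.15485.

Hermans, J., Delaunoy, A., Rozet, F., Wehenkel, A., Begy, V., and Louppe, G. (2022). A crisis in simulation-based inference? Beware, your posterior approximations can be unfaithful. *TMLR*.

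Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. *JASA*.

Lewis, J. R., MacEachern, S. N., and Lee, Y. (2021). Bayesian restricted likelihood methods. *Bayesian Analysis*.

Lindsay, B. (1982). Conditional score functions: some optimality results. *Biometrika*.

Lyddon, S. P., Holmes, C. C., and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika*.

Müller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica*.

Onizuka, T. (2026). Learning rate selection via weighted Fisher divergence. arXiv:2606.26478.

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika*.

Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

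Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Wang, J., Pati, D., and Bhattacharya, A. (2026). Calibration-free robust Bayesian inference for discrete unnormalized models. arXiv:2610.09214.

Waudby-Smith, I. and Ramdas, A. (2020). Confidence sequences for sampling without replacement. *NeurIPS*.

# Supplementary Materials

## A Proofs

Appendix A.1 rewrites the Bartlett identities without reference to $\theta$. Appendices A.2 and A.3 prove the results of Section 3, Appendices A.4 to A.6 those of Section 4, and Appendix A.7 those of Section 5.

### A.1 A Weak Form of the Bartlett Identities

Let $\mu$ be the base measure of a block, so that the block has law proportional to $e^{\theta^\top S}\mu$.

**Lemma 1.** *Let $\Theta$ be open and non-empty. Let $c_0,c_1,c_2$ be scalar, vector and matrix functions of the block, bounded by a polynomial in $\|S\|$. Then $\mathbb E_\theta[c_0+c_1^\top\theta+\theta^\top c_2\theta]=0$ on $\Theta$ if and only if*

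$$\int\big[c_0\varphi(S)+c_1^\top\nabla\varphi(S)+\operatorname{Tr}(c_2\nabla^2\varphi(S))\big]d\mu=0\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^p).$$

*Proof.* Since $\Theta$ is open, $S$ has all moments under each $\mathbb P_\theta$. The first condition is the displayed identity for $\varphi(s)=e^{\theta^\top s}$. By analytic continuation, it extends to $\theta=\theta_0+i\xi$ for fixed $\theta_0\in\Theta$ and all $\xi\in\mathbb R^p$.

By Fourier inversion, every $\varphi\in C_c^\infty$ equals $\int h(\xi)e^{(\theta_0+i\xi)^\top s}d\xi$ for some rapidly decreasing $h$. Fubini's theorem then gives the second condition. For the converse, multiply $e^{\theta^\top s}$ by expanding smooth cut-offs and use dominated convergence. ∎

Let $\langle\cdot\rangle$ denote integration over $\mu$ and over the randomness of the update, with $\varphi$ and its derivatives evaluated at $S$. By Lemma 1, consistency is equivalent to

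$$\langle B\varphi-A\nabla\varphi\rangle=0, \tag{6}$$

and (3) is equivalent to

$$\big\langle(BB^\top-A)\varphi-B(A\nabla\varphi)^\top-(A\nabla\varphi)B^\top+A\nabla^2\varphi\,A\big\rangle=0, \tag{7}$$

each for all $\varphi\in C_c^\infty(\mathbb R^p)$.

### A.2 Proof of Theorem 1

Fix $\lambda$, and put $u=A\lambda$ and $v=\lambda^\top B$. Equation (6) says that $ve^b=-\nabla\cdot(ue^b)$ in the sense of distributions, for every $\lambda$. If $A=aI$, this makes $\nabla(ae^b)$ locally bounded, so $a$ has a locally Lipschitz version. In either case, (6) is equivalent to

$$v=-\nabla\cdot u-u^\top\nabla b,$$

which is (1) with $M=A$. This proves the first part.

For $u$ and $v$ related in this way, we claim the following form of Bochner's formula:

$$\int\big[v^2\varphi-2v\,u^\top\nabla\varphi+u^\top\nabla^2\varphi\,u\big]e^b=\int\big[\operatorname{Tr}((\nabla u)^2)-u^\top\nabla^2b\,u\big]\varphi\,e^b. \tag{8}$$

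Both sides involve only $u$ and $\nabla u$, so by mollification we may assume that $u$ is smooth. Let $D=u^\top\nabla$. Integration by parts gives $\int(Df)e^b=\int vfe^b$ for compactly supported $f$. Since $u^\top\nabla^2\varphi\,u=D(D\varphi)-(Du)^\top\nabla\varphi$, the left side of (8) equals

$$\int\big[v^2\varphi-vD\varphi-(Du)^\top\nabla\varphi\big]e^b=\int\big[Dv+\nabla\cdot(Du)+(Du)^\top\nabla b\big]\varphi\,e^b.$$

Now substitute

$$Dv=-D(\nabla\cdot u)-(Du)^\top\nabla b-u^\top\nabla^2b\,u,\qquad \nabla\cdot(Du)-D(\nabla\cdot u)=\operatorname{Tr}((\nabla u)^2).$$

This proves (8).

The matrix in (7) is symmetric, so it vanishes if and only if its quadratic form vanishes at every $\lambda$. That quadratic form is the left side of (8) minus $\int\lambda^\top u\,\varphi\,e^b$. It vanishes for all $\varphi$ exactly when (4) holds. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

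*Proof of Proposition 1.* Let $\mathcal W$ be the set of non-negative Lipschitz functions that vanish outside the interval and satisfy $4(w')^2-b''w^2\le1$ almost everywhere. By Grönwall's inequality, its members are uniformly bounded and uniformly Lipschitz. It is closed under pairwise maxima. It is also closed under uniform limits, because the inequality is equivalent to

$$1+b''w^2\ge0,\qquad|w(y)-w(x)|\le\tfrac12\int_x^y(1+b''w^2)^{1/2}\quad\text{for }x<y.$$

Taking running maxima along a countable dense subset shows that $w_*=\sup_{w\in\mathcal W}w$ belongs to $\mathcal W$. A small multiple of the distance to the complement of the interval lies in $\mathcal W$, so $w_*>0$ on the interval.

Suppose that $w_*$ is differentiable at an interior point $x_0$, and that the inequality is strict there. On $|x-x_0|\le\rho$, define

$$\tilde w(x)=w_*(x_0)+w_*'(x_0)(x-x_0)+\eta\big(\rho/2-|x-x_0|\big).$$

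Choose $\eta>0$ small, and then $\rho>0$ small. Then $\tilde w$ satisfies the inequality, lies below $w_*$ at $x_0\pm\rho$, and exceeds $w_*$ at $x_0$. Replacing $w_*$ by $\max(w_*,\tilde w)$ on this segment gives a larger member of $\mathcal W$, a contradiction. Hence $w_*$ solves (5). By Theorem 1, $A=w_*^2$ defines a self-calibrated update, which is clearly bounded.

For any competing update, Theorem 1 shows that $A$ is Lipschitz and that $w=\sqrt A$ solves (5). Thus $w'$ is bounded on $\{w>0\}$, so $w$ is Lipschitz and belongs to $\mathcal W$. Therefore $w\le w_*$. ∎

*Proof of Corollary 1.* Here $\nabla^2b=-I$. Members of $\mathcal W$ satisfy $w\le1$, and $|(\arcsin w)'|\le\frac12$ almost everywhere on $\{w<1\}$. At distance $t$ from the complement of the interval, they are therefore at most $\sin(\min(t,\pi)/2)$. This function is $w_{\cos}$, and it solves (5), which proves the first part.

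For the diagonal weight, (4) is the sum of the one-dimensional equations with coefficients $\lambda_i^2$. This gives the second part.

For $A=aI$, equation (4) reads

$$(\lambda^\top\nabla a)^2=a(1-a)\|\lambda\|^2.$$

If $p\ge2$, comparing the ranks of the two quadratic forms gives $\nabla a=0$ and $a\in\{0,1\}$. If $p=1$, an IMQ weight has $(a')^2/a\to0$ and $1-a\to1$ at infinity, so it fails the equation. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Take $\varphi=\chi g$ with $\chi\in C_c^\infty(O)$. Since $g(S)=0$ on $\{S\in O\}$, equation (6) gives $\langle\chi A\nabla g\rangle=0$. Replace $\chi$ by $\chi\,\partial_ig$ in the $i$th component and sum over $i$. This gives $\langle\chi\,\nabla g^\top A\nabla g\rangle=0$ for all $\chi$. Since $A\succeq0$, it follows that $A\nabla g=0$.

Now use the same $\varphi$ in (7). Because $g=0$ and $A\nabla g=0$, only the term $\langle\chi A\nabla^2g\,A\rangle$ remains. Replace $\chi$ by $\chi\,\partial_i\partial_jg$ in entry $(i,j)$ and sum over $i$ and $j$. We obtain

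$$0=\big\langle\chi\operatorname{Tr}(A\nabla^2g\,A\nabla^2g)\big\rangle=\big\langle\chi\,\|A^{1/2}\nabla^2g\,A^{1/2}\|_F^2\big\rangle$$

for all $\chi$, which proves the second claim. ∎

*Proof of Corollary 2.* If $T$ is an embedding, its image is locally the zero set of $p-d$ smooth functions with independent gradients. Apply Theorem 2 to these functions on a countable cover. For a self-calibrated update, the range of $A$ is almost surely tangent to the image, and the second fundamental form vanishes on it. This proves part 2.

In part 1, the range of $A$ is the whole tangent space. The second fundamental form then vanishes almost everywhere, and so everywhere. The connected image of $T$ must lie in an affine subspace of dimension $d<p$, contradicting A1.

For part 4, isolate a value $s^0$ of $S$ and take $g(s)=s_i-s_i^0$ for each $i$.

For part 3, let $T(x)=(x,x^2)$, and let $\theta$ correspond to mean $\nu$ and variance $\sigma^2$. By Theorem 2(1), the range of $A$ lies in the span of $T'(x)$. Since $\theta^\top T'(x)=-(x-\nu)/\sigma^2$,

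$$\mathbb E_\theta\|A\theta\|^2=\sigma^{-2}\,\mathbb E\big[G^2f(\nu+\sigma G)\big],\qquad f(x)=\frac{\mathbb E[(\operatorname{Tr}A)^2|x]}{\|T'(x)\|^2},$$

where $G\sim\mathcal N(0,1)$. The function $f$ is bounded and not almost everywhere zero. Fix a Lebesgue point $\nu$ with $f(\nu)>0$, and let $\sigma\to0$. As $A$ and $B$ are bounded, $\operatorname{Tr}J\to\infty$ while $\operatorname{Tr}H$ stays bounded.

We can therefore choose vectors $\lambda$ with $\lambda^\top J\lambda/\lambda^\top H\lambda\to\infty$. For the linear function of the parameter with coefficient vector $H\lambda$, this ratio is the asymptotic sampling variance divided by the posterior variance. The limiting coverage of its credible interval thus tends to zero. ∎

### A.5 Proof of Theorem 3

The vectors $\partial_kT(x)$, over all $k$ and $x$, span $\mathbb R^p$, since otherwise some $\lambda^\top T$ would be constant. Hence $\nabla S$ has rank $p$ at some block of length $r\le p$. Near this block, choose smooth coordinates $(s,y)$ with $s=S$. In these coordinates, the density is proportional to $\exp(\theta^\top s+h(s,y))$ for a smooth $h$.

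Choose $p$ disjoint closed cubes $Q_1,\dots,Q_p$ in the chart, with side $\ell$ so small that $|\partial_{s_i}^2h|\,\ell^2\le\frac12$ on $Q_i$. On each segment of $Q_i$ parallel to the $s_i$-axis, solve

$$\partial_{s_i}w_\pm=\pm\tfrac12\big(1+w_\pm^2\,\partial_{s_i}^2h\big)^{1/2},$$

with $w_+=0$ at the left end and $w_-=0$ at the right end. While $w_\pm\le\ell$, the radicand lies in $[\frac12,\frac32]$ and the slope has modulus below one. Both solutions therefore exist on the whole segment, and they depend smoothly on the other coordinates.

The function $w=\min(w_+,w_-)$ is Lipschitz on $Q_i$. On each segment, it vanishes at the ends, is positive between them, and solves (5) with $h$ in place of $b$. With $e_i$ the $i$th unit vector, set

$$A=w^2e_ie_i^\top,\qquad B=-\big(\partial_{s_i}(w^2)+w^2\partial_{s_i}h\big)e_i\quad\text{on }Q_i,$$

and $(A,B)=(0,0)$ outside the cubes. This is the update (1) for the block, with $M=w^2VV^\top$ and $V$ the coordinate vector field $\partial/\partial s_i$. The divergence has no boundary term, because $w$ vanishes on the two faces that $V$ crosses.

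The update is bounded, and $H(\theta)$ is diagonal with positive entries. On each segment, $\psi_\theta=(B_i-w^2\theta_i)e_i$ and the density is proportional to $e^{\theta_is_i+h}$. Integration by parts shows that $\psi_\theta$ integrates to zero there. The same holds for $\psi_\theta\psi_\theta^\top-A$, by (5) and the one-dimensional case of (8) with $\varphi=e^{\theta_is_i}$ on the segment. Integrating over the remaining coordinates completes the proof. ∎

### A.6 Proof of Theorem 4

We reduce the data to finitely many cells, form a Gaussian approximation from a long block, and correct its first two moments exactly. Fix $\eta\in(0,1)$ with $(1-\eta)^2>1-\delta$.

**Step 1: a finite partition.** Take refining finite partitions that generate the Borel sets. The score of the cell label is the conditional expectation of the full score. Its Fisher information is continuous in $\theta$, and increases to $\mathcal I(\theta)$ by martingale convergence. Dini's theorem, applied to the trace of the difference, makes this convergence uniform on $\Theta$. Some partition therefore has information $\mathcal I_c\succeq(1-\eta)\mathcal I$ on $\Theta$.

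The vector $q(\theta)$ of cell probabilities is then an immersion, so it separates all distinct points of $\Theta$ closer than some fixed distance. The remaining pairs form a compact set, and each is separated by some partition in the sequence. After finitely many refinements, $q$ is injective on $\Theta$, and hence embeds a neighbourhood of $\Theta$.

Merge any null cells into a non-null cell, and let $k$ be the number of cells. Fix a bounded open set $U\supset\Theta$ whose closure lies in the embedded neighbourhood. Let $\|\cdot\|_*$ be the $C^{k+3}(U)$ norm.

**Step 2: an efficient estimator.** Let $g_0:\mathbb R^k\to\mathbb R^p$ be smooth, with $g_0(q(\theta))=\theta$ on $U$. Put

$$G=\mathcal I_c^{-1}\nabla q^\top\operatorname{diag}(q)^{-1},\qquad\Sigma=\operatorname{diag}(q)-qq^\top.$$

Then $G\nabla q=I$ and $G\Sigma G^\top=\mathcal I_c^{-1}$. Extend $q$, $G$ and $\mathcal I_c$ smoothly from $U$ to $\mathbb R^p$, keeping $\mathcal I_c$ uniformly positive definite. The one-step correction

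$$g(z)=g_0(z)+G(g_0(z))\big(z-q(g_0(z))\big)$$

satisfies $g(q(\theta))=\theta$ and $\nabla g(q(\theta))=G(\theta)$ on $U$.

**Step 3: bounded unbiased estimators.** We construct a random integer $N$ with finite mean such that every smooth $f$ with $\|f\|_*<\infty$ has an estimator $\hat f$, based on $N$ observations and linear in $f$, with

$$\mathbb E_\theta\hat f=f(\theta)\text{ on }\Theta,\qquad|\hat f|\le C\|f\|_*. \tag{9}$$

Fix $\chi\in C_c^\infty(g_0^{-1}(U))$ equal to one on $q(\Theta)$. Fourier inversion of $\chi\cdot(f\circ g_0)$ gives, for $\theta\in\Theta$,

$$f(\theta)=\int_{\mathbb R^k}c(\omega)e^{i\omega^\top q(\theta)}d\omega,\qquad|c(\omega)|\le C'\|f\|_*(1+\|\omega\|)^{-k-3}.$$

Draw $\omega$ from the density $\varrho\propto(1+\|\omega\|)^{-k-3}$, put $t=1+\|\omega\|^2$, and draw $N\sim\text{Poisson}(t+1)$. Then $\mathbb EN<\infty$. If the $N$ observations fall in cells $l_1,\dots,l_N$, set

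$$\hat f=\operatorname{Re}\Big[\frac{e\,c(\omega)}{\varrho(\omega)}\prod_{j=1}^N\frac{t+i\omega_{l_j}}{t+1}\Big].$$

Each factor in the product has modulus at most one. Given $\omega$, the product has expectation $\exp(i\omega^\top q(\theta)-1)$. This proves (9).

**Step 4: an expansion.** Let $\hat q$ be the cell frequencies of $r$ observations. For any smooth $F$ on $\mathbb R^k\times\mathbb R^p$,

$$\mathbb E_\theta F(\hat q,\theta)=F(q,\theta)+\frac1{2r}\operatorname{Tr}\big(\Sigma\,\nabla_z^2F(q,\theta)\big)+O(r^{-2})\quad\text{in }\|\cdot\|_*. \tag{10}$$

To see this, expand $F$ in its first argument about $q=q(\theta)$, up to order $k+3$. The central moments of $\hat q$ of order $j\ge3$ are polynomials in $q$ with coefficients $O(r^{-\lceil j/2\rceil})$, so they contribute $O(r^{-2})$.

The remainder is a sum of monomials of degree $k+4$ in $\hat q-q$, multiplied by smooth functions with bounded derivatives. A monomial of degree $j$ is $O(r^{-j/2})$ in $L^2$. The $j$th derivative of the multinomial likelihood, divided by the likelihood, is $O(r^{j/2})$ in $L^2$. This is because the score is $O(r^{1/2})$ in every $L^a$ with $a<\infty$, and higher derivatives of the log-likelihood are $O(r)$. Each derivative in $\theta$ therefore costs at most a factor $r^{1/2}$. After $k+3$ derivatives, the expected remainder is still $O(r^{-2})$.

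**Step 5: the update.** From the first $r$ observations of the block, compute

$$\hat\theta=g(\hat q),\qquad A=(1-\eta)\,r\,\mathcal I_c(\hat\theta).$$

Write $\psi^0=A(\hat\theta-\theta)$ and $F(z,\theta)=\mathcal I_c(g(z))(g(z)-\theta)$. At $z=q(\theta)$, we have $F=0$ and $\nabla_zF\,\Sigma\,\nabla_zF^\top=\mathcal I_c$. Applying (10) to $F$, to $\mathcal I_c\circ g$ and to $FF^\top$ gives, in $\|\cdot\|_*$,

$$\gamma:=\mathbb E_\theta\psi^0=O(1),\qquad H=(1-\eta)r\,\mathcal I_c+O(1),\qquad\mathbb E_\theta[\psi^0\psi^{0\top}]=(1-\eta)^2r\,\mathcal I_c+O(1).$$

Hence $R:=(1-\eta)H-\mathbb E_\theta[\psi^0\psi^{0\top}]+2\gamma\gamma^\top$ is also $O(1)$.

From $N$ further observations, compute $\hat\gamma$ and $\hat R$ entrywise as in Step 3. They are independent of $\hat q$ and bounded uniformly in $r$. For large $r$, the symmetric matrix $\eta A+\hat R-\hat\gamma\hat\gamma^\top$ is therefore positive definite for every input. With $\xi$ a vector of independent random signs, set

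$$B=A\hat\theta-\hat\gamma+\big(\eta A+\hat R-\hat\gamma\hat\gamma^\top\big)^{1/2}\xi.$$

This is a bounded update on blocks of length $L=r+N$. For $\theta\in\Theta$, we have $\mathbb E_\theta\psi_\theta=\gamma-\gamma=0$ and

$$J=\mathbb E_\theta[\psi^0\psi^{0\top}]-2\gamma\gamma^\top+\mathbb E_\theta[\hat\gamma\hat\gamma^\top]+\eta H+R-\mathbb E_\theta[\hat\gamma\hat\gamma^\top]=H.$$

Finally, $H/\mathbb E[L]\to(1-\eta)\mathcal I_c\succeq(1-\eta)^2\mathcal I$ uniformly on $\Theta$ as $r\to\infty$. Taking $r$ large completes the proof. ∎

### A.7 Proofs of Theorems 5 and 6

**Lemma 2.** *Suppose A1 holds and an update on blocks of fixed length is exact. Then, for almost every value of $A$, the law $\mathcal N(0,A)$ is a convolution factor of the law of $S$ under $\theta_0$.*

*Proof.* Let $\Phi(\lambda)=\mathbb E_{\theta_0}e^{\lambda^\top S}$. For bounded $f$ and small $\lambda$, we can compute $\mathbb E_{\theta_0+\lambda}f(A,B)$ either by tilting the block or by exactness. This gives

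$$\Phi(\lambda)^{-1}\,\mathbb E_{\theta_0}\big[f(A,B)e^{\lambda^\top S}\big]=\mathbb E_{\theta_0}\big[f(A,B)e^{\lambda^\top\psi_{\theta_0}-\lambda^\top A\lambda/2}\big].$$

Hence, almost surely and for all small rational $\lambda$,

$$\mathbb E_{\theta_0}\big[e^{\lambda^\top(S-\psi_{\theta_0})}\,\big|\,A,B\big]\,e^{\lambda^\top A\lambda/2}=\Phi(\lambda).$$

By continuity, this holds on a neighbourhood of zero, where moment generating functions determine laws. ∎

*Proof of Theorem 5.* Write $E_\theta(y,t)=\exp(\theta^\top y-t\,\theta^\top\theta/2)$.

*Part 1.* If $x\sim\mathcal N(\theta,I)$, the bridge $Z$ is a Brownian motion with drift $\theta$. By Girsanov's theorem and optional stopping, the law of $(Z_\tau,\tau)$ has density $E_\theta$ with respect to its law at $\theta=0$. Moreover, $0<\tau\le1$ and $\|Z_\tau\|\le c$.

*Part 2.* Let $m$ be the law of $(B,a)$ at $\theta=0$. Lemma 2 and a comparison of covariances give $a\le1$. So $m$ is supported on the cylinder $K=\{\|y\|\le c,\ 0\le t\le1\}$. By exactness, the identity

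$$\int u\,dm=u(0,0) \tag{11}$$

holds for $u=E_\theta$. By analyticity, it also holds for complex $\theta$, and for all derivatives of $E_\theta$ in $\theta$.

These functions span all solutions of $\partial_tu+\frac12\Delta u=0$ that are a polynomial times an exponential. Indeed, such a solution is entire, so the equation determines it from its values $P(y)e^{\theta^\top y}$ at $t=0$. The solution $P(\partial_\theta)E_\theta$ has these same values.

We now use Malgrange's approximation theorem (Hörmander, 1983, Theorem 7.3.6). It states that, on an open convex set, every smooth solution of a homogeneous linear equation with constant coefficients is a locally uniform limit of linear combinations of its exponential-polynomial solutions.

Let $u$ be continuous on $K$ and solve the equation in its interior. For $0<\rho<1$, the function $u(\rho y,\frac12+\rho^2(t-\frac12))$ solves it on an open convex neighbourhood of $K$, and hence satisfies (11). Letting $\rho\to1$ shows that $u$ satisfies (11).

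Start a standard Brownian motion at position $y$ and time $t$, and stop it when it reaches the sphere of radius $c$ or time one. For continuous $f$ on $K$, let $u(y,t)$ be the expectation of $f$ at the terminal point. This is the classical solution of the Dirichlet problem for the backward heat equation, and it is continuous on $K$. Applying (11) to it shows that, if the starting point $X$ has law $m$, then the terminal point $X'$ has the law of $(Z_\tau,\tau)$ at $\theta=0$.

Let $\kappa$ be the conditional law of $X$ given $X'$. Almost surely, it does not increase the time coordinate. By part 1 and optional stopping, every bounded $f$ satisfies

$$\mathbb E_\theta\big[(\kappa f)(Z_\tau,\tau)\big]=\mathbb E\big[E_\theta(X')f(X)\big]=\mathbb E\big[E_\theta(X)f(X)\big]=\int fE_\theta\,dm.$$

The right side is $\mathbb E_\theta f(B,a)$, so $\kappa$ is the required kernel.

*Part 3.* Let $\bar a=\mathbb E[\tau|x]$ and $\bar B=\mathbb E[Z_\tau|x]$. The update $(\bar aI,\bar B)$ is bounded and consistent, so Theorem 1 identifies it with the stated score-matching update. By Jensen's inequality and part 1,

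$$\mathbb E_\theta\big[E_{\theta'}(\bar B,\bar a)/E_\theta(\bar B,\bar a)\big]\le1\quad\text{for all }\theta'.$$

It follows that

$$\frac{\pi_0(\theta)}{\pi_n(\theta)}=\int\pi_0(\theta')\prod_{j=1}^n\frac{E_{\theta'}(\bar B_j,\bar a_j)}{E_\theta(\bar B_j,\bar a_j)}\,d\theta'$$

is a non-negative supermartingale under $\mathbb P_\theta$, starting at one. Ville's inequality gives the bound. ∎

*Proof of Theorem 6.* Necessity follows from Lemma 2.

For sufficiency, suppose that under $\theta_0$ the statistic $S$ has the law of $Y+G$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $Y$. Given the observed $S$, draw $G$ from its conditional law given $Y+G=S$. Under $\theta$, the joint law of $(Y,G)$ is tilted by $e^{(\theta-\theta_0)^\top(Y+G)}$. Hence $G\sim\mathcal N(\Sigma(\theta-\theta_0),\Sigma)$.

Choose $\lambda$ with $\lambda^\top\Sigma\lambda=1$, and put $v=\Sigma\lambda$. Then $\lambda^\top G+v^\top\theta_0\sim\mathcal N(v^\top\theta,1)$. Apply the one-dimensional stopped bridge to this variable. By Theorem 5(1), the pair $(A,B)=(\tau vv^\top,Z_\tau v)$ is a bounded exact update with $A\ne0$. ∎
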